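\documentclass[a4paper,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Age of Information Within a Factor $3/2$ of Optimal\\ in Networks with Large and Small Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the weighted sum Age of Information (AoI) in the single-hop model of Zhao, Tripathi, and Kadota. Sources send updates of different lengths, one packet is transmitted per slot, links fail independently with known probabilities, and an update may be interrupted but not abandoned. The known optimality ratios in this model are a constant above $6$ for a Max-Weight policy and $3$ for a stationary randomized policy. First, we strengthen the lower bound on the achievable AoI. Second, we introduce the Nested Credit policy, which is tuned by one sort and one scalar recursion and needs $O(\log N)$ operations per slot for $N$ sources. Third, we prove that its expected weighted sum AoI is less than $3/2$ times the optimum for all weights, reliabilities, and update lengths. Finally, we show that its ratio is $1+O(\delta\log(1/\delta))$ as $\delta\to0$, where $\delta$ is the largest channel share under the square-root rule. This order cannot be improved by any policy when the comparison is with either the old or the new lower bound.
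\end{abstract}

\section{Introduction}

A remote monitor acts on the last update that it has received from each source, and the Age of Information (AoI) records how old that update is. When cameras and scalar sensors share a wireless channel, their updates may differ in length by orders of magnitude. The scheduler then faces a conflict. Sending a long update in one piece makes the short ones stale, while spreading it thinly makes it stale before it arrives.

Zhao, Tripathi, and Kadota~\cite{ZTK} formalized this problem for $N$ sources with weights $\alpha_i$, channel reliabilities $p_i$, and updates of $L_i$ packets. They derived a lower bound $L_B$, and their main theorem gives a Max-Weight policy with optimality ratio $6+\sqrt{\varPsi}/(NL_B)$, where $\varPsi$ depends on the network. They also showed that the best Switching Randomized Policy (SRP), which draws a source independently in each slot, has ratio below $3$. No uniform constant smaller than $3$ is possible relative to $L_B$, even for one source (Remark~\ref{rem:three}). Moreover, the SRP really does lose a factor of at least $2-o(1)$ when no source dominates (Remark~\ref{rem:srp}). A ratio below $2$ therefore needs a stronger lower bound and a policy other than the SRP.

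To see the idea behind our policy, take the reliable two-source example of~\cite{ZTK}, with updates of $2$ and $100$ packets. A good schedule lets the long source transmit by default and inserts one whole short update after about every $24$ of its slots. We apply this rule recursively. Each source inserts whole updates, at regular intervals and with a random initial phase, into the stream of slots used by the less urgent sources. The insertions are independent changes of time, so their combined effect on AoI can be computed.

\noindent\textbf{Main Contributions.} In the model of~\cite{ZTK}, recalled in Sec.~\ref{sec:model}, we prove the following.
\begin{itemize}
\item We give a lower bound $L_B^+\ge L_B$ that accounts for the time needed to transmit an update and for the irregularity caused by packet losses (Theorem~\ref{thm:lb}).
\item We construct an explicit policy with \emph{optimality ratio below $3/2$ in every network} (Theorem~\ref{thm:main}). It uses randomness only at initialization, and its number of arithmetic operations per slot does not depend on the update lengths.
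\item The same policy has \emph{ratio at most $(1+\frac98\delta\ln(e/\delta))^2$}, where $\delta$ is the largest of the shares proportional to $\sqrt{\alpha_iL_i/p_i}$. It is thus asymptotically optimal along every sequence of networks with $\delta\to0$.
\item We exhibit networks with $\delta=1/N$ in which every policy exceeds $L_B^+$ by a factor of at least $1+(\ln N-4)/(N+2)$ (Theorem~\ref{thm:tight}). Hence the worst-case relative gap between the optimum and either lower bound has order exactly $\delta\log(1/\delta)$ as $\delta\to0$.
\end{itemize}
The improvement comes from a different policy. We do not sharpen the analysis of Max-Weight itself.

\noindent\textbf{Related Work.} The closest work is~\cite{ZTK}. For single-packet updates on unreliable channels, Kadota \emph{et al.}~\cite{Kadota} proved ratio $2$ for a randomized policy. We know of no earlier uniform ratio below $2$ in that case, which Theorem~\ref{thm:main} also covers. Maatouk \emph{et al.}~\cite{Maatouk} study the asymptotic optimality of Whittle's index for single-packet updates, with finitely many classes and a number of channels proportional to $N$. The special case $L_i=p_i=1$ is the classical data broadcast problem. There, a $9/8$-approximation~\cite{BBNS} and an approximation scheme~\cite{KSY} are known, and we do not improve on them.

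For updates of unequal length, Zhou and Saad~\cite{ZS} derive structural results and a suboptimal policy. Mukherjee, Kuri, and Singh~\cite{MKS} propose a Lagrange index heuristic for the no-switching problem. Neither work gives an optimality ratio. In a related model without feedback, Liyanaarachchi, Ulukus, and Akar~\cite{LUA} show that evenly spread patterns are nearly optimal among cyclic schedules for two sources, and they give heuristics for more sources.

Several of our ingredients are classical. The insertion times are regular sequences in the sense of Hajek~\cite{Hajek}, and recursive interleaving is used in periodic scheduling~\cite{BDP}. The priority order is Smith's ratio rule~\cite{Smith}. The lower bound, like $L_B$, relaxes the channel constraint to a time average, as in Whittle~\cite{Whittle}.

Sec.~\ref{sec:model} fixes the model and Sec.~\ref{sec:lb} gives the lower bound. Sec.~\ref{sec:ncp} defines the policy, and Sec.~\ref{sec:main} establishes its guarantees. Sec.~\ref{sec:num} evaluates the bounds on two examples. The longer proofs are in the appendices.

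\section{Network Model}\label{sec:model}

A base station (BS) collects updates from sources $1,\dots,N$ in slots $t=1,2,\dots$. Source $i$ has weight $\alpha_i>0$, reliability $p_i\in(0,1]$, and integer update length $L_i\ge1$. The BS knows these parameters.

\noindent\textbf{Packet Transmission Process.} Write $u_i(t)=1$ if source $i$ is scheduled in slot $t$, and $u_i(t)=0$ otherwise. We require $\sum_iu_i(t)\le1$. The scheduled source sends one packet, which arrives with probability $p_i$, independently of the past. A policy is \emph{admissible} if its decisions depend only on past outcomes and on its own randomness. The BS may switch sources in any slot.

\noindent\textbf{Update Generation Process.} A source refreshes its update in every slot until the first packet arrives. It then keeps that update until all $L_i$ packets have arrived. Let $t_i'[m]$ and $t_i[m]$ be the slots in which the first and last packets of its $m$th update arrive, with $t'_i[0]=t_i[0]=0$. These times are infinite if the packet never arrives.

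\noindent\textbf{Age of Information.} The AoI of source $i$ is
\begin{equation}\label{eq:h}
h_i(t)=t-t_i'[m]\qquad\text{for } t_i[m]<t\le t_i[m+1].
\end{equation}
This is the convention of the revised version of~\cite{ZTK}. In the first version, ages after the first delivery are larger by one. That adds the same constant to costs and lower bounds, so Theorem~\ref{thm:main} remains valid.

\noindent\textbf{AoI Minimization Problem.} The Expected Weighted Sum AoI (EWSAoI) of a policy $\pi$ is
\[
J^\pi=\limsup_{T\to\infty}\frac1{TN}\sum_{t=1}^T\sum_{i=1}^N\alpha_i\E[h_i(t)],
\]
where the expectation is over the channels and the randomness of $\pi$. Let $J^*$ be the infimum of $J^\pi$ over admissible policies.

\noindent\textbf{Notation.} We use
\[
\ell_i=\frac{L_i}{p_i},\quad \kappa_i=1-\frac1{L_i},\quad b_i=\sqrt{\alpha_i\ell_i},\quad
B_j=\sum_{i\ge j}b_i,\quad A=\sum_i\alpha_i,\quad \delta=\frac{\max_ib_i}{B_1}.
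\]
The number of attempts that one update of source $i$ requires has mean $\ell_i$ and variance $\sigma_i^2=L_i(1-p_i)/p_i^2$. The lower bound in the revised version of~\cite{ZTK} is $L_B=(B_1^2+A)/(2N)$.

\section{Lower Bound}\label{sec:lb}

We first split the AoI into a part due to the spacing of updates and a part due to their transmission. We then bound each part from below.

\noindent\textbf{Spacing and Service Time.} Put $Y_i[m]=t_i'[m]-t_i'[m-1]$ and $S_i[m]=t_i[m]-t_i'[m]$. Let $g_i(t)=t-t_i'[m]$ for $t'_i[m]<t\le t'_i[m+1]$.

\begin{proposition}\label{prop:split}
On every sample path,
\[
h_i(t)=g_i(t)+\sum_{m\ge1}Y_i[m]\,\mathbb{I}\{t_i'[m]<t\le t_i[m]\}.
\]
\end{proposition}
\begin{proof}
If $t_i'[m]<t\le t_i[m]$, then \eqref{eq:h} gives $h_i(t)=t-t_i'[m-1]=g_i(t)+Y_i[m]$. In all other slots $h_i(t)=g_i(t)$.
\end{proof}

\begin{theorem}\label{thm:lb}
For every network, $J^*\ge L_B^+$, where
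\begin{equation}\label{eq:lb}
2NL_B^+=A+\min_{\mu_i>0,\ \sum_i\mu_i\le1}\ \sum_{i=1}^Nb_i^2\left(\frac1{\mu_i}+2\kappa_i+\frac{(1-p_i)\mu_i}{L_i^2}\right).
\end{equation}
Moreover, $L_B^+\ge L_B$ and
\begin{equation}\label{eq:lbclosed}
3NL_B^+\ \ge\ \frac43B_1^2+\sum_{i=1}^N(1+2\kappa_i)b_i^2+\frac A2 .
\end{equation}
\end{theorem}
\begin{proof}
Under any policy, a service time has conditional mean at least $\kappa_i\ell_i$, and a spacing has conditional variance at least $(1-p_i)/p_i^2$. Appendix~\ref{app:lb} proves these facts and deduces $J^*\ge L_B^+$ from Proposition~\ref{prop:split}.

The Cauchy--Schwarz inequality gives $\sum_ib_i^2/\mu_i\ge B_1^2$, hence $L_B^+\ge L_B$. For \eqref{eq:lbclosed}, apply it to only $8/9$ of this sum. For the remaining ninth, use
\[
b_i^2\left(\frac1{9\mu_i}+\frac{(1-p_i)\mu_i}{L_i^2}\right)\ge\frac{2b_i^2\sqrt{1-p_i}}{3L_i}\ge\frac{2b_i^2(1-p_i)}{3L_i}=\frac23\bigl[(1-\kappa_i)b_i^2-\alpha_i\bigr].
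\]
Thus $2NL_B^+\ge\frac89B_1^2+\frac23\sum_i(1+2\kappa_i)b_i^2+\frac13A$, which is \eqref{eq:lbclosed}.
\end{proof}

\begin{remark}\label{rem:three}
For one reliable source of weight $1$ and length $L$, we have $J^*=L_B^+=(3L-1)/2$, whereas $L_B=(L+1)/2$. So $J^*/L_B\to3$ as $L\to\infty$.
\end{remark}

\section{Nested Credit Policies}\label{sec:ncp}

We define a class of policies, bound the AoI of each source under any member of the class, and then choose the parameters.

\subsection{Definition and Per-Source AoI}

A Nested Credit Policy (NCP) is specified by an ordering $1,\dots,N$ of the sources and by numbers $\phi_1,\dots,\phi_{N-1}\in(0,1)$. Set $\phi_N=1$ and
\[
r_j=\frac{\phi_j}{(1-\phi_j)\ell_j}\quad(j<N),\qquad R_j=\prod_{k<j}(1-\phi_k),\qquad \tau_j=\frac{\ell_j}{\phi_jR_j}.
\]
Each source $j<N$ has a \emph{credit}. The initial credits $U_j$ are independent and uniform on $[0,1)$. In every slot the BS proceeds as follows.
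\begin{enumerate}
\item It schedules the smallest $i<N$ whose credit is at least $1$, or $i=N$ if there is none.
\item It adds $r_j$ to the credit of every source $j<i$.
\item If $i<N$ and this slot completes an update of source $i$, it subtracts $1$ from the credit of $i$.
\end{enumerate}
Note that the credits of sources $j>i$ are frozen during the slot.

\noindent\textbf{Levels.} A slot has \emph{level $j$} if it is given to one of the sources $j,\dots,N$. Source $j$ takes a fraction $\phi_j$ of the level-$j$ slots, these form a fraction $R_j$ of all slots, and $\tau_j$ is the mean time between its updates. Let $\Theta_i(n)$ be the time of the $n$th level-$i$ slot, and put
\[
P_i=\sum_{j<i}\frac{\phi_j\sigma_j^2}{\ell_jR_j},\qquad Q_i=\sum_{j<i}\frac{\ell_j^2}{4R_j^2},\qquad \nu_j=\frac{1-3p_j/4}{L_j}.
\]

\begin{lemma}\label{lem:clock}
For integers $n\ge1$ and $\Delta\ge0$, the increment $Z=\Theta_i(n+\Delta)-\Theta_i(n)$ satisfies
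\[
\E[Z]=\frac{\Delta}{R_i},\qquad 0\le \E[Z^2]-\frac{\Delta^2}{R_i^2}-\frac{\Delta P_i}{R_i}\le Q_i .
\]
\end{lemma}

\begin{proposition}\label{prop:age}
Under any NCP, each source $i$ satisfies
\begin{equation}\label{eq:age}
\limsup_{T\to\infty}\frac2T\sum_{t=1}^T\E[h_i(t)]\ \le\ 1+\tau_i+\frac{2\kappa_i\ell_i}{R_i}+\sum_{j\le i}\frac{\nu_j\phi_j\ell_j}{R_j}+\frac{Q_i}{\tau_i}.
\end{equation}
\end{proposition}
\begin{proof}
The map $\Theta_i$ is a composition of independent maps, one for each source $j<i$. It is also independent of the behavior of source $i$ within the level-$i$ slots. Appendix~\ref{app:age} uses this structure to prove both the lemma and the proposition.
\end{proof}

\subsection{Choice of Parameters}

Order the sources so that
\begin{equation}\label{eq:order}
\alpha_1/\ell_1\ge\alpha_2/\ell_2\ge\dots\ge\alpha_N/\ell_N .
\end{equation}
Start from $y_{N+1}=0$. For $j=N,\dots,1$, define $\phi_j$ and $y_j>0$ by
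\begin{equation}\label{eq:rec}
\phi_j=\frac{b_j}{b_j+y_{j+1}},\qquad
y_j^2=(b_j+y_{j+1})^2+\theta_jb_j^2,\qquad
\theta_j=2\kappa_j+\frac{\nu_jB_j+y_{j+1}/4}{b_j+y_{j+1}} .
\end{equation}
We call the result the \emph{tuned NCP} and denote its EWSAoI by $J^C$.

\begin{proposition}\label{prop:cost}
For every network, $2NJ^C\le y_1^2+A$.
\end{proposition}
\begin{proof}
For $j\le i$, the order \eqref{eq:order} gives $\alpha_i\ell_j\le b_ib_j$ and $\alpha_i\ell_j^2/\tau_i\le\phi_iR_i\,b_j^2$. Also $\sum_{i>j}\phi_iR_i=(1-\phi_j)R_j$. Multiply \eqref{eq:age} by $\alpha_i$, sum over $i$, and exchange the sums over $i$ and $j$. This gives
\[
2NJ^C-A\le\sum_{j=1}^N\frac{W_j}{R_j},\qquad
W_j=\frac{b_j^2}{\phi_j}+2\kappa_jb_j^2+\nu_j\phi_jb_jB_j+\frac{(1-\phi_j)b_j^2}4 .
\]
By \eqref{eq:rec}, $y_N^2=W_N$ and $y_j^2=W_j+y_{j+1}^2/(1-\phi_j)$ for $j<N$. So the sum telescopes to $y_1^2$.
\end{proof}

\begin{remark}
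Tuning takes $O(N\log N)$ real arithmetic operations, and a slot takes $O(\log N)$. Indeed, suppose that source $j<N$ has completed $m$ updates and that $n$ level-$(j+1)$ slots have passed. Its credit is at least $1$ exactly when $\lceil(m+1-U_j)/r_j\rceil-n\le0$. A slot decrements a prefix of these integers and changes at most one other. A segment tree supports both changes, and finds the first nonpositive entry, in $O(\log N)$ operations.
\end{remark}

\section{Optimality Guarantees}\label{sec:main}

It remains to compare $y_1^2$ with the lower bounds. We begin with the growth of the recursion.

\begin{lemma}\label{lem:growth}
For $1\le j\le N$, we have $B_j\le y_j\le\sqrt3B_j$ and
\[
b_j\ \le\ y_j-y_{j+1}\ \le\ \min\Bigl\{\sqrt3\,b_j,\ b_j+\frac{9b_j^2}{8B_j}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Since $\theta_j\ge0$, we have $y_j\ge y_{j+1}+b_j$, and so $y_j\ge B_j$ for all $j$. Write $b=b_j$ and $y=y_{j+1}$. From $B_j\le b+y$ and $2\kappa_j+\nu_j\le2$ we get $\theta_j\le2+\frac{y}{4(b+y)}\le\frac94$. Hence $y_j^2\le y^2+\frac94by+3b^2\le(y+\sqrt3b)^2$, and summing the increments gives $y_j\le\sqrt3B_j$. Finally, $y_j-y-b=\theta_jb^2/(y_j+y+b)\le9b^2/(8B_j)$.
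\end{proof}

\noindent\textbf{Lyapunov Function.} For the uniform ratio we use a drift argument that runs over the sources rather than over time. With $x_+=\max\{x,0\}$ and $B_{N+1}=0$, let
\[
\mathcal L_j=y_j^2-\frac43B_j^2+5\Bigl(y_j-\frac43B_j\Bigr)_+^2,\qquad\text{so that }\mathcal L_{N+1}=0 .
\]
Adding a source is expensive when $y_j$ is large relative to $B_j$. The last term reserves that expense in advance.

\begin{lemma}\label{lem:drift}
For $1\le j\le N$, we have $\mathcal L_j-\mathcal L_{j+1}\le(1+2\kappa_j)b_j^2-\frac9{16}\alpha_j$.
\end{lemma}
\begin{proof}
The claim reduces to the nonnegativity of two explicit cubic polynomials. See Appendix~\ref{app:drift}.
\end{proof}

\begin{theorem}\label{thm:main}
For every network with parameters $\{N,\alpha_i,p_i,L_i\}$, the tuned NCP satisfies
\begin{equation}\label{eq:main1}
J^C<\frac32L_B^+\le\frac32J^*
\end{equation}
and
\begin{equation}\label{eq:main2}
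J^C\le\Bigl(1+\frac98\,\delta\ln\frac e\delta\Bigr)^2L_B\le\Bigl(1+\frac98\,\delta\ln\frac e\delta\Bigr)^2J^* .
\end{equation}
\end{theorem}
\begin{proof}
Sum Lemma~\ref{lem:drift} over $j$ and use $y_1^2\le\frac43B_1^2+\mathcal L_1$. Proposition~\ref{prop:cost} and \eqref{eq:lbclosed} then give
\[
2NJ^C\le\frac43B_1^2+\sum_j(1+2\kappa_j)b_j^2+\frac7{16}A<3NL_B^+ ,
\]
which proves \eqref{eq:main1}. Next, $b_j/B_j\le\min\{1,\delta B_1/x\}$ for $B_{j+1}<x\le B_j$. Therefore
\[
\sum_j\frac{b_j^2}{B_j}\le\int_0^{B_1}\min\Bigl\{1,\frac{\delta B_1}x\Bigr\}dx=\delta B_1\ln\frac e\delta .
\]
Lemma~\ref{lem:growth} now gives $y_1\le B_1(1+\frac98\delta\ln(e/\delta))$, and Proposition~\ref{prop:cost} yields \eqref{eq:main2}.
\end{proof}

\begin{remark}\label{rem:srp}
If the numbers $\alpha_iL_i/p_i$ are within a fixed factor of each other, then $\delta=O(1/N)$ and the ratio is $1+O(\log N/N)$. In contrast, by Theorem~2 of the revised version of~\cite{ZTK}, the optimal SRP has cost $J^S=\frac1{2N}\bigl(\sum_i\sqrt{\alpha_i(3L_i-1)/p_i}\bigr)^2\ge B_1^2/N$. Since $A\le\sum_ib_i^2\le\delta B_1^2$, inequality \eqref{eq:main2} gives $J^S/J^C\ge2-o(1)$ as $\delta\to0$.
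\end{remark}

The next result shows that the logarithm in \eqref{eq:main2} is a property of the gap between the optimum and the lower bounds.

\begin{theorem}\label{thm:tight}
For every $N\ge4$ there is a network with $N$ sources, reliable channels, and $\delta=1/N$ in which
\[
J^*\ge\Bigl(1+\frac{\ln N-4}{N+2}\Bigr)L_B^+ .
\]
\end{theorem}
\begin{proof}
We take widely separated update lengths. While a long update is in service, either it advances slowly or the shorter updates lose part of their channel share. Appendix~\ref{app:tight} accumulates this loss over the $N$ time scales.
\end{proof}

Consider the supremum of $J^*/L_B-1$, or of $J^*/L_B^+-1$, over networks whose largest share is at most $\delta$. By Theorems~\ref{thm:main} and~\ref{thm:tight}, as $\delta\to0$ it lies between $(1-o(1))\,\delta\ln(1/\delta)$ and $(\frac94+o(1))\,\delta\ln(1/\delta)$.

\section{Numerical Results}\label{sec:num}

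The table evaluates the formulas above on two networks from~\cite{ZTK}. Network (a) has two reliable sources of weight $1$, with lengths $2$ and $100$. Network (b) has $p_i=1/2$, five sources with $(\alpha_i,L_i)=(5,2)$, and five with $(\alpha_i,L_i)=(1,50)$. The entries for $L_B^+$ omit the last term of \eqref{eq:lb}, and those for $J^C$ come from Proposition~\ref{prop:cost}. These are not simulations, and we make no claim about how the NCP compares with Max-Weight on a particular network.

\begin{center}
\begin{tabular}{cccccc}
\toprule
Network & $L_B$ & $L_B^+$ at least & $J^C$ at most & Optimal SRP & $J^C/J^*$ at most\\
\midrule
(a) & 33.1 & 83.0 & 88.5 & 95.3 & 1.07\\
(b) & 263.3 & 317.3 & 410.0 & 740.2 & 1.30\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

For multi-packet updates over independent unreliable links, a fixed priority order with one credit counter per source is within a factor $3/2$ of the optimal EWSAoI. It is asymptotically optimal when no source dominates the channel, and its relative distance from the lower bound has the best possible worst-case order. We do not claim that the constant $3/2$ is tight. Open questions include the exact ratio of the policy, the exact coefficient of $\delta\ln(1/\delta)$, and guarantees against policies that may abandon a partly delivered update.

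\appendices

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

\noindent\textbf{Step 1: A variance bound.} Let $Y$ be an integer-valued random variable with finite second moment, and suppose that $\PP(Y>k)\ge(1-p)\PP(Y\ge k)$ for all integers $k$. Let $Y'$ be an independent copy, and put $a_k=\PP(Y-Y'\ge k)$. Conditioning on $Y'$ gives $a_{k+1}\ge(1-p)a_k$. By symmetry $a_0+a_1=1$, so $a_1\ge(1-p)/(2-p)$. Hence
\begin{equation}\label{eq:var}
\operatorname{Var}Y=\E[(Y-Y')_+^2]=\sum_{k\ge1}(2k-1)a_k\ge a_1\frac{2-p}{p^2}\ge\frac{1-p}{p^2}.
\end{equation}

\noindent\textbf{Step 2: Closing the horizon.} Fix an admissible policy with $J^\pi<\infty$. Choose horizons $T\to\infty$ along which $\frac1T\sum_{t\le T}\E[u_i(t)]$ converges to some $\mu_i$ for every $i$. Then $\sum_i\mu_i\le1$. Fix a source and drop its index.

The age grows by at most one per slot and $h(T)\le T$, so $\sum_{t\le T}h(t)\ge h(T)^2/2$. The left side has expectation $O(T)$, and thus $\E[h(T)]=O(\sqrt T)$.

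Modify the policy so that it schedules this source in every slot after $T$. Let $M=\min\{m:t'[m]>T\}$. At most $2L$ packets arrive in $(T,t[M]]$. So $t[M]-T$ is bounded by the time needed for $2L$ successes, which is independent of the first $T$ slots and has a finite second moment. It follows that $\E\sum_{T<t\le t[M]}h(t)=O(\sqrt T)$. Proposition~\ref{prop:split} then gives
\begin{equation}\label{eq:area}
2\,\E\sum_{t\le T}h(t)\ge\E\sum_{m=1}^M\bigl(Y[m]^2+Y[m]+2Y[m]S[m]\bigr)-O(\sqrt T).
\end{equation}

\noindent\textbf{Step 3: Conditional moments.} Let $\mathcal F_m$ be the history through slot $t'[m]$, and let $\bar Y_m=\E[Y[m]\mid\mathcal F_{m-1}]$. The event $\{m\le M\}=\{t'[m-1]\le T\}$ belongs to $\mathcal F_{m-1}$.

Given the past, a packet of this source arrives in a slot with probability at most $p$. So \eqref{eq:var} applies conditionally and gives $\E[Y[m]^2\mid\mathcal F_{m-1}]\ge\bar Y_m^2+(1-p)/p^2$. Also, $S[m]$ is at least the number of attempts needed for the last $L-1$ packets, so $\E[S[m]\mid\mathcal F_m]\ge(L-1)/p=\kappa\ell$.

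We have $\E\sum_{m\le M}\bar Y_m=\E[t'[M]]\ge T$. The Cauchy--Schwarz inequality thus gives $\E\sum_{m\le M}\bar Y_m^2\ge T^2/\E[M]$. Substituting in \eqref{eq:area},
\[
\frac2T\,\E\sum_{t\le T}h(t)\ge\frac T{\E[M]}+\frac{1-p}{p^2}\,\frac{\E[M]}T+1+2\kappa\ell-o(1).
\]
The number of packets received by slot $T$ lies between $(M-2)L$ and $(M-1)L$, and its mean is $p\sum_{t\le T}\E[u(t)]$. Hence $\E[M]/T\to\mu/\ell$. The left side above is bounded, so $\mu>0$. After multiplication by $\alpha$, the right side converges to
\[
\alpha+b^2\Bigl(\frac1\mu+2\kappa+\frac{(1-p)\mu}{L^2}\Bigr).
\]
Summing over the sources gives $J^\pi\ge L_B^+$.\hfill$\square$

\section{Proofs of Lemma~\ref{lem:clock} and Proposition~\ref{prop:age}}\label{app:age}

The law of the system is unchanged if the outcome of the $k$th attempt of source $j$ is read from an i.i.d.\ Bernoulli$(p_j)$ sequence $\xi_j(k)$. These sequences are independent of each other and of the initial credits. Let $X_j[m]$ be the number of attempts used by the $m$th update of source $j$, including failures before its first packet arrives. The $X_j[m]$ are functions of $\xi_j$. They are i.i.d.\ in $m$, with mean $\ell_j$ and variance $\sigma_j^2$.

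\noindent\textbf{Step 1: The time changes.} For $j<N$, let $\Phi_j(n)$ be the position of the $n$th level-$(j+1)$ slot among the level-$j$ slots. After $n-1$ level-$(j+1)$ slots, source $j$ has received total credit $U_j+(n-1)r_j$. It then takes every level-$j$ slot until its credit falls below $1$. Therefore
\begin{equation}\label{eq:Phi}
\Phi_j(n)=n+\sum_{m=1}^{\lfloor U_j+(n-1)r_j\rfloor}X_j[m],\qquad \Theta_1(n)=n,\qquad\Theta_{j+1}=\Theta_j\circ\Phi_j .
\end{equation}
The map $\Phi_j$ depends only on $(U_j,\xi_j)$, and this pair is independent of $\Theta_j$.

\noindent\textbf{Step 2: Proof of Lemma~\ref{lem:clock}.} The case $i=1$ is trivial. Assume the claim for some $i<N$, and let $\Delta'=\Phi_i(n+\Delta)-\Phi_i(n)$. The number of terms $X_i[m]$ in $\Delta'$ is $\lfloor\Delta r_i\rfloor$ or $\lceil\Delta r_i\rceil$, so its variance $\omega$ lies in $[0,1/4]$. Its mean is $\Delta r_i$, because $\E\lfloor U_i+x\rfloor=x$ for every real $x$. This number is independent of the $X_i[m]$, and so
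\[
\E[\Delta']=\Delta(1+r_i\ell_i)=\frac{\Delta}{1-\phi_i},\qquad\operatorname{Var}\Delta'=\Delta r_i\sigma_i^2+\omega\ell_i^2 .
\]
Condition on $\Phi_i$ and apply the induction hypothesis. The increment of $\Theta_{i+1}$ has mean $\Delta/R_{i+1}$. Up to an added term in $[0,Q_i]$, its second moment is
\[
\frac{\E[\Delta'^2]}{R_i^2}+\frac{\E[\Delta']P_i}{R_i}
=\frac{\Delta^2}{R_{i+1}^2}+\frac{\Delta}{R_{i+1}}\Bigl(P_i+\frac{\phi_i\sigma_i^2}{\ell_iR_i}\Bigr)+\frac{\omega\ell_i^2}{R_i^2}.
\]
This is the claim for $i+1$.\hfill$\square$

\noindent\textbf{Step 3: The age accumulated between deliveries.} Fix $i$ and drop this index. Let $k_m'$ and $k_m$ be the positions, among the level-$i$ slots, at which the first and last packets of update $m\ge1$ arrive. Then $t'[m]=\Theta(k'_m)$, $t[m]=\Theta(k_m)$, and
\[
k_m=n_m+X[1]+\dots+X[m],
\]
where $n_m=\lceil(m-U)/r\rceil$ if $i<N$ and $n_m=0$ if $i=N$. All these positions are independent of $\Theta$.

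The difference $H_m=k_m-k_m'$ has mean $\kappa\ell$. It is independent of $G_m=k_{m+1}-k_m=n_{m+1}-n_m+X[m+1]$. By \eqref{eq:h},
\[
V_m:=2\sum_{t[m]<t\le t[m+1]}h(t)=(t[m+1]-t'[m])^2-(t[m]-t'[m])^2+(t[m+1]-t[m]).
\]
Condition on the positions and apply Lemma~\ref{lem:clock} to the three increments, whose lengths are $H_m+G_m$, $H_m$, and $G_m$. We obtain
\[
\E[V_m]\le\frac{\E[G_m^2]+2\kappa\ell\,\E[G_m]}{R^2}+\frac{(P+1)\E[G_m]}R+Q .
\]
For $i<N$, the differences $n_{m+1}-n_m$ lie in $\{\lfloor1/r\rfloor,\lceil1/r\rceil\}$, and their averages converge to $1/r=\ell/\phi-\ell$ uniformly in $U$. So for every $i$, the averages of $\E[G_m]$ converge to $\ell/\phi=R\tau$. The averages of $\E[G_m^2]$ have upper limit at most $R^2\tau^2+\sigma^2+\frac14$. Hence
\begin{equation}\label{eq:perupdate}
\limsup_{M\to\infty}\frac1{M\tau}\sum_{m=1}^{M}\E[V_m]\le1+\tau+\frac{2\kappa\ell}R+\frac{\phi(\sigma^2+1/4)}{\ell R}+P+\frac Q\tau .
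\end{equation}
For every $j$ we have $(\sigma_j^2+\frac14)/\ell_j^2=(1-p_j)/L_j+p_j^2/(4L_j^2)\le\nu_j$. So the right side of \eqref{eq:perupdate} is at most that of \eqref{eq:age}.

\noindent\textbf{Step 4: From updates to slots.} Fix $\epsilon>0$ and let $M=\lceil(1+\epsilon)T/\tau\rceil$. Choose $\epsilon'\in(0,1)$ with $(1-\epsilon')^N(1+\epsilon)>1$. By \eqref{eq:Phi} and the Chernoff bound, the events
\[
\Phi_j(n)<(1-\epsilon')\frac n{1-\phi_j}\qquad\text{and}\qquad k_M<(1-\epsilon')MR\tau
\]
have probabilities exponentially small in $n$ and $M$, respectively. The maps $\Phi_j$ are increasing and $t[M]=\Phi_1\circ\dots\circ\Phi_{i-1}(k_M)$. Applying these estimates successively at deterministic arguments shows that $\PP(t[M]<T)$ is exponentially small in $T$. Since $h(t)\le t$,
\[
2\,\E\sum_{t\le T}h(t)\le2\,\E[t[1]^2]+\sum_{m=1}^{M}\E[V_m]+2T^2\,\PP(t[M]<T).
\]
The first term is finite by Lemma~\ref{lem:clock}. Divide by $T$, apply \eqref{eq:perupdate}, and let $\epsilon\to0$. This proves Proposition~\ref{prop:age}.\hfill$\square$

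\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Drop the index $j$ from $b,\kappa,\nu,\theta,\ell,\alpha$. Write $y=y_{j+1}$, $y'=y_j$, $B=B_{j+1}$, and
\[
\hat y=\max\{y,\tfrac43B\},\qquad D=\hat y-\tfrac43B=(y-\tfrac43B)_+,\qquad D'=\bigl(y'-\tfrac43(B+b)\bigr)_+ .
\]
Lemma~\ref{lem:growth} gives $\hat y\le\sqrt3B$; for $j=N$ both sides are zero. Since $4/(3\sqrt3)>19/25$,
\begin{equation}\label{eq:D}
D\le\tfrac6{25}\hat y .
\end{equation}

\noindent\textbf{Step 1: Bounding one step of the recursion.} We have $B\le\frac34\hat y$ and $\nu\le(1+3\nu)/4\le1$. Hence
\[
\nu(b+B)+\frac y4\le\frac{1+3\nu}4(b+y)+(\hat y-y).
\]
It follows that $\theta b^2\le Kb^2+b(\hat y-y)$, where
\[
K=2\kappa+\frac{1+3\nu}4=\bar K-\frac9{16\ell},\qquad\bar K=1+\frac54\kappa .
\]
By \eqref{eq:rec},
\begin{equation}\label{eq:step}
y'^2-y^2\le2b\hat y+(1+K)b^2 .
\end{equation}
Consequently,
\[
\mathcal L_j-\mathcal L_{j+1}\le\bigl(K-\tfrac13\bigr)b^2+\Gamma,\qquad\Gamma:=2bD+5(D'^2-D^2).
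\]
Since $b^2/\ell=\alpha$, the lemma follows once we show
\begin{equation}\label{eq:Gamma}
\Gamma\le\bigl(\tfrac13+\tfrac34\kappa\bigr)b^2 .
\end{equation}
Define $w$ by $y'=\hat y+b+wb/3$. Then $D'=(D+(w-1)b/3)_+$, and Lemma~\ref{lem:growth} gives $w\le3(\sqrt3-1)<11/5$.

\noindent\textbf{Step 2: The case $w\le2/5$.} Here $D'\le(D-b/5)_+$, so $D'^2\le(D-b/5)^2$. This gives $\Gamma\le b^2/5$, which implies \eqref{eq:Gamma}.

\noindent\textbf{Step 3: The case $2/5<w<11/5$.} From \eqref{eq:step} we get $y'^2\le(\hat y+b)^2+\bar Kb^2$, which is equivalent to $6w\hat y\le(9\bar K-6w-w^2)b$. Together with \eqref{eq:D}, this yields
\[
\Gamma\le\frac23(5w-2)bD+\frac59(w-1)^2b^2
\le b^2\left[\frac{2(5w-2)(9\bar K-6w-w^2)}{75w}+\frac59(w-1)^2\right].
\]
Subtract the bracket from $\frac13+\frac34\kappa$ and multiply by $225w$. The result is
\[
f_\kappa(w)=-95w^3+418w^2-\Bigl(392+\frac{675}4\kappa\Bigr)w+108+135\kappa ,
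\]
and we need $f_\kappa(w)\ge0$. Since $f_\kappa$ is affine in $\kappa\in[0,1]$, it suffices to check the endpoints:
\begin{align*}
f_0(w)&=\Bigl(w-\frac35\Bigr)^2(304-95w)+\Bigl(7w-\frac{36}{25}\Bigr),\\
f_1(w)&=\Bigl(w-\frac{21}{20}\Bigr)^2\Bigl(\frac{437}2-95w\Bigr)+\Bigl(\frac{227}{80}w+\frac{1683}{800}\Bigr).
\end{align*}
In each line, both summands are nonnegative for $2/5\le w\le11/5$. This proves \eqref{eq:Gamma}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

Let $q\ge2$ be an integer, and take $p_i=1$, $L_i=q^i$, and $\alpha_i=1/L_i$. Then $b_i=1$, $\delta=1/N$, and
\begin{equation}\label{eq:lbinst}
2NL_B^+=N^2+\sum_i(2\kappa_i+\alpha_i)\le N^2+2N .
\end{equation}
Put $\beta=2\sqrt N$, so that $4\le\beta\le N$. For a finite interval $I$ of slots, define
\[
C_k(I,s)=\sum_{t\in I}\sum_{i\le k}\Bigl(\alpha_ih_i(t)+\frac{s^2}2u_i(t)\Bigr),\qquad
F_k(s)=ks+\sum_{j=1}^k\frac N{s-j+\beta}.
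\]
Thus $C_k$ is the cost of the first $k$ sources when a slot has price $s^2/2$. In this appendix, the constants in $O(\cdot)$ depend only on $N$.

We prove by induction on $k\le N$ that, for every feasible schedule, every $I$, and every $s\in[N,\,N+(N-k)\sqrt N]$,
\begin{equation}\label{eq:claim}
C_k(I,s)\ge F_k(s)|I|-O\bigl(|I|/q+q^k\bigr).
\end{equation}
The case $k=0$ is trivial. For $k\ge1$, write $L=q^k$, $\eta=s-k+\beta\ge\beta$, and $\gamma=F_k(s)-F_{k-1}(s)=s+N/\eta$. Quantities without a source index refer to source $k$.

\noindent\textbf{Step 1: The cost of source $k$.} The \emph{blocks} $(t'[m-1],t'[m]]$ partition the slots. Call $m$ \emph{interior} if $t[m]$ is finite and $(t'[m-1],t[m]]\subseteq I$. Each interior update uses $L$ slots of $I$, so there are at most $|I|/L$ of them. For interior $m$, put $a_m=Y[m]/L$ and $v_m=S[m]/L$.

Every block that meets $I$ is interior, except possibly the first one and the last two. If such an exceptional block meets $I$ in $n$ slots, the sum of $\alpha g(t)$ over these slots is at least $n^2/(2L)\ge\gamma n-\gamma^2L/2$. By Proposition~\ref{prop:split}, source $k$ therefore contributes to $C_k(I,s)$ at least
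\begin{equation}\label{eq:own}
\gamma|I|+L\sum_{m\text{ interior}}\Bigl(\frac{a_m^2}2+a_mv_m+\frac{s^2}2-\gamma a_m\Bigr)-O(L).
\end{equation}

\noindent\textbf{Step 2: The cost of sources $1,\dots,k-1$.} Cut $I$ into the service intervals $I_m=(t'[m],t[m]]$ of the interior updates and the gaps around them. There are at most $2|I|/L+1$ pieces. Source $k$ occupies $L-1$ slots of $I_m$, so the other sources occupy at most $S[m]-L+1$. Hence, for any $d_m\in[0,\sqrt N]$,
\[
C_{k-1}(I_m,s)\ge C_{k-1}(I_m,s+d_m)-\Bigl(sd_m+\frac{d_m^2}2\Bigr)(S[m]-L+1).
\]
Also,
\[
F_{k-1}(s+d_m)-F_{k-1}(s)\ge(k-1)d_m-d_m\sum_{l\ge1}\frac N{(\eta+l)^2}\ge\Bigl(k-1-\frac{\sqrt N}2\Bigr)d_m ,
\]
because the series is at most $N/\eta\le\sqrt N/2$. Apply the induction hypothesis with parameter $s+d_m$ on $I_m$ and with parameter $s$ on the gaps. The errors total $O(|I|/q+L)$. Adding \eqref{eq:own}, we obtain
\[
C_k(I,s)\ge F_k(s)|I|-O(|I|/q+L)+L\sum_{m\text{ interior}}E(a_m,v_m,d_m),
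\]
where
\[
E(a,v,d)=\frac{(a-s)^2}2-\frac{Na}\eta+sd+\frac{d^2}2+v\left[a-\Bigl(s-k+1+\frac{\sqrt N}2+\frac d2\Bigr)d\right].
\]

\noindent\textbf{Step 3: Choosing $d$.} Given $a,v\ge0$, we find $d\in[0,\sqrt N]$ with $E(a,v,d)\ge0$.

If $a>2s$, take $d=0$. Then $(a-s)^2/2\ge a^2/8\ge as/4\ge Na/\eta$, since $s\ge N$ and $\eta\ge4$. So $E\ge0$.

If $a\le2s$, take $d=a/\eta$. Since $\beta\le N\le s$, we have $d\le2s/(s-N+\beta)\le2N/\beta=\sqrt N$. Moreover, $sd\ge Na/\eta$, and the square bracket equals $d(\beta-1-\sqrt N/2-d/2)\ge d(\sqrt N-1)\ge0$. Again $E\ge0$, which completes the proof of \eqref{eq:claim}.

\noindent\textbf{Step 4: Conclusion.} Take $k=s=N$ and $I=\{1,\dots,T\}$. The price terms in $C_N(I,N)$ total at most $N^2T/2$. Take expectations in \eqref{eq:claim}, divide by $T$, and let $T\to\infty$. Every policy then satisfies
\[
NJ^\pi\ge\frac{N^2}2+\sum_{l=0}^{N-1}\frac N{l+\beta}-O(1/q)\ge\frac{N^2}2+N\ln\Bigl(1+\frac{\sqrt N}2\Bigr)-O(1/q).
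\]
Since $\ln(1+\sqrt N/2)>\frac12\ln(N/4)$, a sufficiently large $q$ gives $2NJ^*\ge N^2+N\ln(N/4)$. By \eqref{eq:lbinst},
\[
\frac{J^*}{L_B^+}\ge\frac{N+\ln(N/4)}{N+2}\ge1+\frac{\ln N-4}{N+2}.
\]
This proves the theorem.\hfill$\square$

\end{document}
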